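# The Optimizer's Curse in Jackknife+ Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic programs whose scenarios are generated by a regression on covariates. We ask how far the optimal value of the resulting sample average approximation (SAA) can understate the cost of its solution when the regression may be misspecified, overfitted, or unstable. Of the three SAAs of Kannan, Bayraksan, and Luedtke, only the jackknife+ variant admits a bound. We derive sharp bounds for it in expectation, assuming only exchangeable data and a regression that ignores their order.

The worst-case factor is $2+\rho$ for two-stage programs whose recourse cost has asymmetry $\rho$, and $(n+1)/(n-1)$ for the quadratic cost. Classical SAA already has these worst cases. With i.i.d. data, the quadratic cost is also within a factor $1+1/n$ of that of an oracle that knows the error distribution of the fitted model. For the newsvendor, we find the worst-case factor for every sample size and service level. Its limit lies in $[2,3)$, and i.i.d. data come arbitrarily close to $3$. Finally, among smooth scalar mismatch costs with positive curvature, the understatement vanishes for every regression exactly when the cost is quadratic or linear-exponential.

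## 1 Introduction

A decision-maker (DM) holds $n$ joint observations of an uncertain vector $Y$ and covariates $X$. After seeing new covariates, the DM would like to solve

$$\min_{z\in\mathcal Z}\ \mathbb E[c(z,Y)\mid X].$$

Kannan, Bayraksan, and Luedtke [11] analyze three approximations that form scenarios by adding regression residuals to a forecast. The empirical residuals-based SAA (ER-SAA) uses training residuals. The jackknife-based SAA (J-SAA) uses leave-one-out residuals. The jackknife+-based SAA (J+-SAA) also pairs each leave-one-out residual with the forecast of the model that produced it. Their theory gives the three methods the same rates, and they report similar numerical results for the last two. It is therefore unclear what the pairing contributes.

An SAA returns an optimal value along with its decision, and this value is commonly used as a cost estimate. It tends to be too low, an effect known as the optimizer's curse [13, 15]. A fitted regression adds a second source of optimism. This suggests the following question.

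> *By how much can the realized cost exceed the reported value if nothing is known about the quality of the regression?*

For ER-SAA and J-SAA, the ratio can be infinite. For J+-SAA, we determine its worst case in several standard problem classes.

### 1.1 Relation to existing literature

The optimality guarantees in [11] and in its distributionally robust extensions [12, 17] assume a model for the data and convergence of the regression. Iyengar, Lam, and Wang [8, 9] study asymptotic bias corrections and cross-validation for data-driven decisions under regularity or stability conditions. An outer leave-one-out loop would estimate the cost of J+-SAA at sample size $n-1$ without bias, using order $n^2$ fits. Our results concern the value that J+-SAA already reports, and they hold uniformly over regression procedures.

The closest assumption-free result is due to Barber et al. [2], who prove that jackknife+ prediction intervals have miscoverage at most $2\alpha$. Gasparin [7] strengthens this by comparing the jackknife+ rank statistic with a uniform variable in decreasing convex order. Cohen et al. [4] control bounded monotone losses at a preset level using a jackknife-minmax construction. Angelopoulos [1] treats nonmonotone losses under stability.

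Rank guarantees do not control the size of an error, and so do not bound a cost. The costs considered here are unbounded and nonmonotone, may be multivariate, and are compared with a data-dependent optimal value. We make no stability assumption.

Several of our tools are borrowed. The leave-two-out array, the tournament count in Theorem 7, and the use of sign products in counterexamples come from [2]. Bian and Barber [3] use modular sums to build unstable regressions. Theorem 6 is in the spirit of Efron and Stein [6] and uses the least-squares geometry of skew-symmetric arrays [10]. Theorem 5 is related to moment inequalities for independent vectors in normed spaces [14]. The linear-exponential case of Theorem 10 uses a version of an inequality for reciprocal matrices [16].

### 1.2 Summary of main contributions

1. We show that the centered J+-SAA scenarios, dilated by $n/(n-1)$, dominate the true error of the scenario mean in convex order. We also obtain sharp additive and multiplicative bounds on optimism for two-stage programs, with arbitrary first-stage constraints.
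2. For the quadratic cost, we show that the exact formulas of classical SAA become inequalities in the DM's favor. This yields an oracle inequality with factor $1+1/n$ for every regression.
3. We compute the exact worst-case optimism of the newsvendor and show that the limiting constant $3$ is optimal even for i.i.d. data.
4. We characterize the smooth scalar costs for which optimism always vanishes as $n$ grows.

## 2 Data-driven SAA frameworks

Let $\mathcal D_n=\{(x^i,y^i)\}_{i=1}^n$ be the data, with $n\ge2$ and $y^i\in\mathbb R^d$, and let $(X,Y)$ be the new observation.

**Assumption 1.** The $n+1$ observations are exchangeable. The regression procedure is deterministic and does not depend on the order of its training points.

Assumption 1 is in force throughout. It allows the errors to depend on the covariates in any way, and it allows the fit to change completely when one point is removed.

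Let $\hat f_n$ be the fit on $\mathcal D_n$, and let $\hat f_{-i}$ be the fit without observation $i$. The J+-SAA problem is

$$\min_{z\in\mathcal Z}\ \frac1n\sum_{i=1}^n c(z,S^i),\qquad S^i:=\hat f_{-i}(X)+y^i-\hat f_{-i}(x^i).\tag{1}$$

J-SAA replaces $\hat f_{-i}(X)$ by $\hat f_n(X)$, and ER-SAA uses $\hat f_n$ in both places. When $\hat f\equiv0$, all three reduce to classical SAA. We omit the optional projection of scenarios in [11]. We also set the scale estimate $\hat Q$ to the identity, as in the jackknife experiments there (see Remark 1).

For a decision $\hat z=\hat z(\mathcal D_n,X)$, define

$$\mathrm{Cost}:=\mathbb E\,c(\hat z,Y),\qquad \mathrm{Val}:=\mathbb E\,\frac1n\sum_{i=1}^n c(\hat z,S^i).$$

Both expectations are over all $n+1$ observations. Unless stated otherwise, $\hat z$ solves (1), so that $\mathrm{Val}$ is the expected optimal value. We use three running examples.

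**Example 1 (Two-stage program).** Let $c(z,y)=c_0(z)+V(y-Tz)$, where $V(u)=\min\{c_v^{\mathsf T}v:Wv=u,\ v\ge0\}$ is finite everywhere. Then $V$ is sublinear, that is, convex and positively homogeneous. The set $\mathcal Z$ may include integrality constraints.

**Example 2 (Quadratic cost).** Let $\mathcal Z=\mathbb R^d$ and $c(z,y)=\|y-z\|^2$.

**Example 3 (Newsvendor).** Let $\mathcal Z=\mathbb R$ and $c(z,y)=\ell_\alpha(y-z)$, where $\ell_\alpha(u)=\max\{(1-\alpha)u,-\alpha u\}$. By symmetry we take $0<\alpha\le1/2$. A point $z$ solves (1) if and only if

$$\#\{i:S^i>z\}\le\alpha n\quad\text{and}\quad\#\{i:S^i<z\}\le(1-\alpha)n.\tag{2}$$

We first dispose of the other two frameworks.

**Proposition 1.** In Examples 2 and 3, there are i.i.d. data and a regression procedure for which ER-SAA and J-SAA both have optimal value zero and positive expected cost, for every $n$.

*Proof.* Let $Y\equiv0$ and let $X$ be uniform on $[-1,1]$. The fit equals zero at the training covariates. At any other $x$, it equals $\operatorname{sgn}(x)$ times the product of the signs of the training covariates.

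Put $\Pi=\prod_{i\le n}\operatorname{sgn}(x^i)$. Almost surely, all ER-SAA scenarios equal $\operatorname{sgn}(X)\Pi$, and all J-SAA scenarios equal $(\operatorname{sgn}(X)-1)\Pi$. Each method chooses its single scenario and reports zero. That scenario differs from $Y$ with probability at least $1/2$. ∎

**Remark 1.** An unrestricted scale estimate also rules out a bound. In Example 2, let $X$ be Bernoulli$(p)$ and $Y=X$, with i.i.d. data. Take $\hat f\equiv0$, $\hat Q(1)=1$, and $\hat Q(0)=\sqrt p$. The rescaled scenarios of [11] are $\hat Q(X)x^i$. Hence $\mathrm{Val}\le2p^2$, whereas $\mathrm{Cost}\ge p(1-p)^2$.

**Notation.** We write $N=n+1$, $[N]=\{1,\dots,N\}$, $\bar S=\frac1n\sum_iS^i$, and $u_+=\max\{u,0\}$. The sum $\sum_{i\ne j}$ runs over ordered pairs in $[N]$, while $\sum_{i:i\ne j}$ keeps $j$ fixed. All maps are measurable, $Y$ and the scenarios are integrable, and costs are nonnegative or integrable.

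## 3 Analysis of the jackknife+-based SAA

Section 3.1 reduces the question to inequalities for deterministic arrays. Sections 3.2 and 3.3 give bounds in which the regression adds nothing to the worst case. Sections 3.4 and 3.5 study the optimism that remains for a fixed cost as $n\to\infty$. Appendix A contains the longer constructions.

### 3.1 Preliminary results

Set $(x^N,y^N)=(X,Y)$. For each $j\in[N]$, run the whole method with observations $j$ and $N$ interchanged. Denote the resulting decision by $z_j$, and the scenario built from observation $i\ne j$ by $S_{ij}$.

**Lemma 2.**

(a) For any decision rule, $S_{ij}+S_{ji}=y^i+y^j$, and

$$\mathrm{Cost}=\mathbb E\,\frac1N\sum_jc(z_j,y^j),\qquad \mathrm{Val}=\mathbb E\,\frac1{nN}\sum_{i\ne j}c(z_j,S_{ij}).$$

In particular, for any vectors $t_j$, the true errors $e_j=y^j-t_j$ and the scenario errors $A_{ij}=S_{ij}-t_j$ satisfy

$$A_{ij}+A_{ji}=e_i+e_j\qquad(i\ne j).\tag{3}$$

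(b) Every deterministic array satisfying (3) arises under Assumption 1 with $t_j=z_j$, up to a random relabeling.

*Proof.* (a) Runs $i$ and $j$ share the fit $\hat f_{-ij}$ that omits both observations. Thus $S_{ij}=\hat f_{-ij}(x^j)+y^i-\hat f_{-ij}(x^i)$, and the fitted values cancel in $S_{ij}+S_{ji}$. By exchangeability, every run has the law of the original run. Averaging over $j$ gives the two formulas.

(b) The array $D_{ij}=A_{ij}-e_j$ is skew-symmetric. Let the covariates be a uniformly random permutation of $[N]$, and let all responses be zero. When labels $i$ and $j$ are missing from the training set, predict $-D_{ij}/2$ at $i$ and $-D_{ji}/2$ at $j$. The scenarios at covariate $j$ are then the $D_{ij}$. Choose the decision $-e_j$ at that covariate. ∎

### 3.2 Finite sample guarantees for two-stage programs

Our first result says that the scenarios cannot systematically understate the error of their own mean, whichever convex function is used to measure it.

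**Theorem 3.** For every convex $\phi:\mathbb R^d\to\mathbb R$,

$$\mathbb E\,\phi(Y-\bar S)\le\mathbb E\,\frac1n\sum_{i=1}^n\phi\Big(\frac n{n-1}(S^i-\bar S)\Big).$$

*Proof.* Let $t_j$ be the scenario mean in run $j$, so that $\sum_{i:i\ne j}A_{ij}=0$ for each $j$. Summing (3) first over all pairs, and then over $j$ for fixed $i$, gives

$$\sum_je_j=0,\qquad\sum_{j:j\ne i}A_{ij}=(n-1)e_i.\tag{4}$$

Hence $e_i$ is the average of the $n$ vectors $\frac n{n-1}A_{ij}$, $j\ne i$. Apply Jensen's inequality, average over $i$, and use Lemma 2(a). ∎

**Corollary 4.** Suppose that $c(z,\cdot)$ is convex and that $c(z,y+u)\le c(z,y)+V(u)$ for a sublinear $V$ and all $z,y,u$. Then every decision rule satisfies

$$\mathrm{Cost}\le\mathrm{Val}+\mathbb E\,\frac1{n-1}\sum_{i=1}^nV(S^i-\bar S).\tag{5}$$

*Proof.* We have

$$c(\hat z,Y)\le c(\hat z,\bar S)+V(Y-\bar S)\le\frac1n\sum_ic(\hat z,S^i)+V(Y-\bar S).$$

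Take expectations and apply Theorem 3 to $V$. ∎

Corollary 4 covers Example 1. With $V=L\|\cdot\|$, it covers every cost that is convex and $L$-Lipschitz in $y$. The correction can be computed from the scenarios without further regression fits.

Equality can hold in (5). Take $c(z,y)=y_+$, $V(u)=u_+$, i.i.d. Bernoulli$(p)$ covariates, $Y=2X-1$, and the fixed predictor $\hat f(x)=x-1$. Then $S^i=X-1+x^i$, and (5) reads $p\le p^2+p(1-p)$. Consequently, the dilation in Theorem 3 cannot be reduced for any $n$.

When the recourse penalizes errors in all directions, the reported value alone bounds the cost.

**Theorem 5.** In Example 1, suppose that $c_0\ge0$ on $\mathcal Z$ and that $0\le V(-u)\le\rho V(u)$ for all $u$, where $\rho\ge1$. Then every decision rule satisfies

$$\mathrm{Cost}\le(2+\rho)\,\mathrm{Val}.$$

For each $n$ and $\rho$, no smaller factor holds in all dimensions, even for optimal solutions of classical SAA with i.i.d. data.

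*Proof.* Take $t_j=Tz_j$ and $m_{ij}=(e_i+e_j)/2$. By (3) and convexity, $\sum_{i\ne j}V(m_{ij})\le\sum_{i\ne j}V(A_{ij})$. For distinct $i,j,k$ we have $e_i=m_{ij}+m_{ik}-m_{jk}$, and so

$$V(e_i)\le V(m_{ij})+V(m_{ik})+\rho V(m_{jk}).$$

Average over ordered triples, add the first-stage costs, and apply Lemma 2(a). Sharpness is proved in Appendix A.1. ∎

### 3.3 An oracle inequality for the quadratic cost

For i.i.d. data, define

$$\sigma^2:=\mathbb E\,\min_{b\in\mathbb R^d}\mathbb E\big[\|Y-\hat f_{n-1}(X)-b\|^2\mid\mathcal D_{n-1}\big].$$

This is the cost of residuals-based SAA with a model trained on $n-1$ points and an unlimited supply of fresh residuals for that particular model.

**Theorem 6.** In Example 2, $\mathrm{Cost}\le\frac{n+1}{n-1}\mathrm{Val}$. If the data are i.i.d. and $\sigma^2<\infty$, then

$$\mathrm{Cost}\le\Big(1+\frac1n\Big)\sigma^2,\qquad\mathrm{Val}\ge\Big(1-\frac1n\Big)\sigma^2.$$

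For i.i.d. data and a predictor that ignores its training set, all three bounds are equalities.

*Proof.* Here $\hat z=\bar S$. Put $B_{ij}=e_i+e_j/n$. The zero column sums of $A$ and (4) give

$$\sum_{i\ne j}\langle A_{ij},B_{ij}\rangle=(n-1)\sum_j\|e_j\|^2,\qquad\sum_{i\ne j}\|B_{ij}\|^2=\frac{n^2-1}{n}\sum_j\|e_j\|^2.$$

By the Cauchy–Schwarz inequality,

$$\sum_{i\ne j}\|A_{ij}\|^2\ge\frac{n(n-1)}{n+1}\sum_j\|e_j\|^2.$$

Lemma 2(a) now gives the first claim.

For i.i.d. data, $S^i-Y$ is the difference of $y^i-\hat f_{-i}(x^i)$ and $Y-\hat f_{-i}(X)$. These two errors are i.i.d. given the other $n-1$ observations. Therefore

$$2\sigma^2=\mathbb E\,\frac1n\sum_i\|S^i-Y\|^2=\mathrm{Val}+\mathrm{Cost}.$$

Combining this identity with the first claim gives both remaining bounds. For a fixed predictor, the equalities are the usual formulas for a sample mean and a sample variance. ∎

The $n$ fits may have unrelated biases, and each is tested on only one point. Even so, J+-SAA competes with the oracle that removes each bias exactly, at the price of estimating a single mean. By comparison, the example in Proposition 1 has $\sigma^2=1$, and J-SAA has cost $2$ there for every $n$.

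### 3.4 The exact constant for the newsvendor

Theorem 5 gives the factor $1+1/\alpha$ in Example 3, which is $101$ at a $99\%$ service level. Using the optimality of $\hat z$ lowers the limiting factor to $2.96$.

Let $\Gamma_n(\alpha)$ be the least constant such that $\mathrm{Cost}\le\Gamma_n(\alpha)\mathrm{Val}$ for all instances satisfying Assumption 1 and all choices of optimal solution.

**Theorem 7.** Writing $m=N-k$, we have

$$\Gamma_n(\alpha)=1+\max_{1\le k\le2\lfloor\alpha n\rfloor+1}\ \frac{km}{(1-\alpha)k(k-1)+\alpha m(m-1)}.$$

Consequently,

$$\lim_{n\to\infty}\Gamma_n(\alpha)=\begin{cases}3-4\alpha,&\alpha(1-\alpha)\le\frac18,\\[4pt]1+\dfrac1{2\sqrt{\alpha(1-\alpha)}},&\alpha(1-\alpha)\ge\frac18.\end{cases}$$

*Proof. Upper bound.* Take $t_j=z_j$, and let $P=\{j:e_j>0\}$ and $k=|P|$. By (3), each unordered pair in $P$ yields a positive entry $A_{ij}$ with $j\in P$. By (2), each column has at most $\lfloor\alpha n\rfloor$ positive entries. Thus $\binom k2\le k\lfloor\alpha n\rfloor$, and so $k\le2\lfloor\alpha n\rfloor+1$.

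Define

$$\mu_1=(1-\alpha)k+\alpha m,\qquad\mu_2=(1-\alpha)k(k-1)+\alpha m(m-1).$$

Then $n\mu_1=\mu_2+km$, and $\mu_2>0$ because $N\ge3$. Define symmetric multipliers

$$\nu_{ij}=\begin{cases}1-\alpha,&i,j\in P,\\-\alpha,&i,j\notin P,\\\alpha(1-\alpha)(m-k)/\mu_1,&\text{otherwise.}\end{cases}$$

Since $\alpha m\le\mu_1$ and $(1-\alpha)k\le\mu_1$, all of them lie in $[-\alpha,1-\alpha]$. Hence $\ell_\alpha(u)\ge\nu_{ij}u$ for every $u$. Direct summation gives

$$\sum_{i:i\ne j}\nu_{ij}=\frac{\mu_2}{\mu_1}\cdot\begin{cases}1-\alpha,&j\in P,\\-\alpha,&j\notin P.\end{cases}$$

Using symmetry and (3),

$$\sum_{i\ne j}\ell_\alpha(A_{ij})\ge\sum_{i\ne j}\nu_{ij}A_{ij}=\sum_je_j\sum_{i:i\ne j}\nu_{ij}=\frac{\mu_2}{\mu_1}\sum_j\ell_\alpha(e_j).$$

The first average in Lemma 2(a) is therefore at most $n\mu_1/\mu_2=1+km/\mu_2$ times the second. This factor is $1$ when $k=0$. Maximize over $k$ and take expectations.

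*Lower bound.* Fix an admissible $k\ge1$ and a set $P$ of size $k$. Put $e_j=1$ on $P$ and $e_j=-1$ elsewhere. Orient the complete graph on $P$ with in-degrees at most $\lfloor k/2\rfloor$. Do the same on the complement, with in-degrees at most $\lfloor m/2\rfloor$. Set $A_{ij}=2e_j$ if there is an arc $i\to j$, and $A_{ij}=0$ otherwise.

This array satisfies (3). It also satisfies (2), because $\lfloor k/2\rfloor\le\alpha n$ and $\lfloor m/2\rfloor\le n/2\le(1-\alpha)n$. Finally, $\sum_j\ell_\alpha(e_j)=\mu_1$ and $\sum_{i\ne j}\ell_\alpha(A_{ij})=\mu_2$. By Lemma 2(b), the ratio $n\mu_1/\mu_2$ is attained.

*The limit.* With $p=k/N$, we have, uniformly in $k$,

$$\frac{km}{\mu_2}=\frac{p(1-p)}{(1-\alpha)p^2+\alpha(1-p)^2}+o(1).$$

For $r=p/(1-p)$, the fraction equals $((1-\alpha)r+\alpha/r)^{-1}$. It increases up to $r=\sqrt{\alpha/(1-\alpha)}$, where it takes its maximum $1/(2\sqrt{\alpha(1-\alpha)})$. This point satisfies $p\le2\alpha$ exactly when $\alpha(1-\alpha)\ge1/8$. Otherwise the constrained maximum is at $p=2\alpha$ and equals $2-4\alpha$. ∎

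Theorem 7 applies coordinatewise to any number of products with separable costs, however their demands are correlated. Without separability, no constant independent of $\rho$ exists, even in dimension two (Appendix A.2).

The extremal instance above is exchangeable but not i.i.d., and its regression can tell which two points were withheld. Independent data do not reveal this. The next lemma gets around the difficulty by labeling each point through the *other* points in its block. Its proof is in Appendix A.3.

**Lemma 8.** Fix $K\ge2$, $p\in(0,1)$, $a\in\mathbb R^K$, and a skew-symmetric matrix $\tau\in\mathbb R^{K\times K}$. There are an i.i.d. model with $Y\equiv0$ and a bounded regression procedure, neither depending on $n$, with the following property. The sample determines blocks $\kappa_i\in[K]$, labels $h_i\in\{0,1\}$, and flags $F\in\{0,1\}^K$ such that:

(a) The frequencies of $(\kappa_i,h_i)=(k,1)$ and $(k,0)$ converge in probability to $p/K$ and $(1-p)/K$. The flags converge in law to independent Bernoulli$(p)$ variables.

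(b) If $K=2$ or $F=0$, then

$$S_{ij}=u_i-u_j+\tau_{\kappa_i\kappa_j}h_ih_j,\qquad u_i:=a_{\kappa_i}(h_i-F_{\kappa_i}).$$

(c) If the entries of $a$ and $\tau$ lie in $[-1,1]$, then $|S_{ij}|\le3+\sum_kF_k$ always holds.

**Theorem 9.** For each $\alpha\in(0,1/2]$, there are an i.i.d. model and a bounded regression procedure such that, in Example 3,

$$\liminf_{n\to\infty}\frac{\mathrm{Cost}}{\mathrm{Val}}\ge3-O(\sqrt\alpha)$$

for every choice of optimal solution. The implied constant is universal.

*Proof.* Apply Lemma 8 with $K$ the least odd integer at least $\max\{3,\alpha^{-1/2}\}$, $p=2\alpha(1-1/K)$, and all $a_k=1$. Let $\tau$ be a regular tournament, so that each column has $(K-1)/2$ entries $+1$, as many entries $-1$, and a zero on the diagonal.

Suppose that $F=0$ and that the frequencies in Lemma 8(a) are close to their limits. There are two cases.

- If $h_j=0$, then $S_{ij}=h_i$. Since $p>\alpha$, (2) forces $z_j=1$. The realized cost is $\alpha$, and the optimal value is at most $\alpha$.
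- If $h_j=1$, then $S_{ij}=-1$ when $h_i=0$, and $S_{ij}=\tau_{\kappa_i\kappa_j}$ when $h_i=1$. The fraction of scenarios above $-1$ tends to $p(K+1)/(2K)=\alpha(1-K^{-2})<\alpha$. Thus (2) forces $z_j=-1$. The realized cost is $1-\alpha$, and the optimal value is at most $2p+o(1)$.

Now suppose that $G=\sum_kF_k\ge1$. Ordering the largest scenario and using Lemma 8(c) shows that the optimal value is at most $2\alpha(3+G)\le8\alpha G$.

All costs are bounded and nonnegative, and $\mathbb EG\to Kp$. It follows that

$$\liminf_n\mathrm{Cost}\ge(1-Kp)\big(p(1-\alpha)+(1-p)\alpha\big),\qquad\limsup_n\mathrm{Val}\le\alpha+2p^2+8\alpha Kp.$$

These bounds are $\alpha(3-O(\sqrt\alpha))$ and $\alpha(1+O(\sqrt\alpha))$, respectively. ∎

### 3.5 Costs for which optimism vanishes

More data remove the optimism in Example 2 but not in Example 3. The next result shows that the behavior of Example 2 is exceptional. The only other family that shares it is the linear-exponential (LINEX) family, familiar from forecasting under asymmetric loss [5].

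**Theorem 10.** Let $\mathcal Z=\mathbb R$ and $c(z,y)=\ell(y-z)$, where $\ell\in C^2(\mathbb R)$, $\ell''>0$, and $\ell(0)=\ell'(0)=0$. The following are equivalent.

(a) Either $\ell(u)=\gamma u^2$ or $\ell(u)=\gamma(\exp(bu)-bu-1)$, for some $\gamma>0$ and $b\ne0$.

(b) For each $M$, there is a $B$ such that $\mathrm{Cost}-\mathrm{Val}\le B/n$ for every $n$ and every instance whose responses and predictions lie in $[-M,M]$.

(c) For every i.i.d. model with bounded responses and every bounded regression procedure, $\limsup_n(\mathrm{Cost}-\mathrm{Val})\le0$.

The proof is in Appendix A.4.

## 4 Conclusion and future work

Pairing each residual with its own forecast limits how optimistic an SAA can be, whatever the quality of the regression. This separates J+-SAA from ER-SAA and J-SAA. For the quadratic cost, the same pairing gives an oracle inequality with the constant of a sample mean.

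Our bounds average over the data and the new covariate, and they do not certify a single realization. For the newsvendor with i.i.d. data, the supremum over $\alpha$ of the asymptotic worst-case factor is $3$, but we have not determined the i.i.d. constant at each fixed $\alpha$. It also remains to find conditions on a learned scale $\hat Q$ that exclude the behavior in Remark 1.

## References

1. A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.
2. R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics*, 49:486–507, 2021.
3. M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. arXiv:2205.03647, 2022.
4. K. M. Cohen, S. Park, O. Simeone, and S. Shamai. Cross-validation conformal risk control. arXiv:2401.11974, 2024.
5. P. F. Christoffersen and F. X. Diebold. Optimal prediction under asymmetric loss. *Econometric Theory*, 13, 1997.
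6. B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.
7. M. Gasparin. Jackknife+: new insights, extensions and merging. arXiv:2612.13491, 2026.
8. G. Iyengar, H. Lam, and T. Wang. Optimizer's information criterion: dissecting and correcting bias in data-driven optimization. Preprint, 2023.
9. G. Iyengar, H. Lam, and T. Wang. Is cross-validation the gold standard to evaluate model performance? arXiv:2407.02754, 2024.
10. X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127, 2011.
11. R. Kannan, G. Bayraksan, and J. R. Luedtke. Data-driven sample average approximation with covariate information. arXiv:2207.13554, 2022.
12. R. Kannan, G. Bayraksan, and J. R. Luedtke. Residuals-based distributionally robust optimization with covariate information. arXiv:2012.01088, 2020.
13. W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 1999.
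14. A. Naor and K. Oleszkiewicz. Moments of the distance between independent random vectors. In *Geometric Aspects of Functional Analysis*, Springer, 2020.
15. J. E. Smith and R. L. Winkler. The optimizer's curse: skepticism and postdecision surprise in decision analysis. *Management Science*, 52, 2006.
16. W. E. Stein and P. J. Mizzi. The harmonic consistency index for the analytic hierarchy process. *European Journal of Operational Research*, 177, 2007.
17. Q. Zhu, X. Yu, and G. Bayraksan. Residuals-based contextual distributionally robust optimization with decision-dependent uncertainty. arXiv:2406.20004, 2024.

## Appendix A: Omitted proofs

### A.1 Sharpness in Theorem 5

Take $c_0=0$, $T=I$, $\mathcal Z=[-1,\rho]^d$, $\hat f\equiv0$, and

$$V(u)=\max_{k\in[d]}\max\{u_k,-u_k/\rho\}.$$

This is a linear programming recourse function satisfying the hypothesis. Let each response be $1+\rho$ times a coordinate vector, with independent uniform indices $k_1,\dots,k_N\in[d]$.

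Define $z^\circ$ to equal $\rho$ on the coordinates $k_1,\dots,k_n$ and $-1$ elsewhere. Every scenario costs $1$ under $z^\circ$, so $\mathrm{Val}\le1$.

Suppose that $k_1,\dots,k_n$ are distinct, and let $i^+$ be the cyclic successor of $i$ in $[n]$. A convex combination of two pieces of $V$ gives, for every $z$,

$$V(y^i-z)\ge\frac{1+\rho-z_{k_i}}{1+\rho}+\frac\rho{1+\rho}\cdot\frac{z_{k_{i^+}}}\rho=1+\frac{z_{k_{i^+}}-z_{k_i}}{1+\rho},$$

where the subscripts denote coordinates. Averaging over $i$ shows that $z^\circ$ is optimal, and we select it.

If $k_N$ is also a new index, then $V(Y-z^\circ)=2+\rho$. All $N$ indices are distinct with probability tending to one as $d\to\infty$, which proves the claim. ∎

### A.2 Nonseparable recourse in dimension two

Let $\rho>1$, $\mathcal Z=\mathbb R^2$, and $c(z,y)=V(y-z)$, where $V(u)=\max\{u_1,-u_1/\rho,|u_2|\}$. Choose $P\subset[N]$ of odd size $k\sim N/\sqrt\rho$, and a regular tournament $\tau$ on $P$. Set $e_j=(1,0)$ on $P$ and $e_j=(-1,0)$ elsewhere, and set

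$$A_{ij}=\begin{cases}(1,2\tau_{ij}),&i,j\in P,\\(-1,0),&i,j\notin P,\\(0,0),&\text{otherwise.}\end{cases}$$

Then (3) holds. To check optimality, we exhibit subgradients that sum to zero in each column. For $j\in P$, the gradients $(0,\pm1)$ cancel, and we use the subgradient zero at the origin. For $j\notin P$, the $N-k-1$ gradients $(-1/\rho,0)$ are balanced by $k$ copies of $((N-k-1)/(\rho k),0)$, which lies in $\partial V(0)$ for large $N$.

Lemma 2(b) therefore gives optimal J+-SAA decisions with $\liminf_n\mathrm{Cost}\ge1/\sqrt\rho$ and $\limsup_n\mathrm{Val}\le3/\rho$. The limiting ratio is at least $\sqrt\rho/3$. ∎

### A.3 Proof of Lemma 8

Let $X=(\kappa,U)$ be uniform on $[K]\times(\mathbb R/\mathbb Z)$, and let $H$ be the indicator of $[0,p)$. For a training set, let $s_k$ be the sum modulo one of the $U$-values in block $k$. Define

$$-\hat f(k,u)=a_k\big(H(s_k)-H(s_k+u)\big)+\frac12H(s_k)\sum_l\tau_{kl}H(s_l).$$

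This procedure is bounded and ignores the order of the data. Let $\omega_k$ be the sum in block $k$ over all $N$ observations, and set

$$h_i=H(\omega_{\kappa_i}-U_i),\qquad F_k=H(\omega_k).$$

(a) With probability tending to one, every block has at least two points. Condition on such a block assignment. In a block of size $q$, the map $(U_i)_i\mapsto(\omega_k-U_i)_i$ is given by an integer matrix with determinant $\pm(q-1)\ne0$. It is thus a surjective homomorphism of the torus and preserves the uniform law. Hence the labels $h_i$ are independent Bernoulli$(p)$ variables, and the law of large numbers gives the frequencies. The sums $\omega_k$ are uniform and independent across blocks, which gives the claim about $F$.

(b) and (c) Since $Y\equiv0$, we have $S_{ij}=\hat f_{-ij}(x^j)-\hat f_{-ij}(x^i)$. If $\kappa_i=\kappa_j=k$, then $s_k=\omega_k-U_i-U_j$. The terms not involving $u$ cancel, leaving $S_{ij}=a_k(h_i-h_j)$.

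If $\kappa_i=k\ne l=\kappa_j$, then

$$-\hat f_{-ij}(x^i)=a_k(h_i-F_k)+\frac12h_i\Big(\tau_{kl}h_j+\sum_{r\ne k,l}\tau_{kr}F_r\Big),$$

and the analogous formula holds for $j$. The last sum vanishes if $K=2$ or $F=0$, which proves (b). Under the hypothesis of (c), each of the two fitted values has magnitude at most $(3+\sum_rF_r)/2$, which proves (c). ∎

### A.4 Proof of Theorem 10

*(a) implies (b).* The scenarios and the decision lie in $[-3M,3M]$. In the quadratic case, Theorem 6 gives $\mathrm{Cost}-\mathrm{Val}\le2\,\mathrm{Val}/(n-1)\le18\gamma M^2/(n-1)$.

In the LINEX case, take $t_j=z_j$ and $w_j=\exp(be_j)$. Optimality gives $\sum_{i:i\ne j}\exp(bA_{ij})=n$. By (3) and the arithmetic–geometric mean inequality,

$$w_j\exp(bA_{ij})+w_i\exp(bA_{ji})\ge2w_iw_j.$$

Summing over unordered pairs gives $n\sum_jw_j\ge(\sum_jw_j)^2-\sum_jw_j^2$. Hence $\sum_jw_j\le n+\max_jw_j$. By (3), the linear parts of the two averages in Lemma 2(a) agree. Therefore

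$$\mathrm{Cost}-\mathrm{Val}=\gamma\,\mathbb E\Big[\frac1N\sum_jw_j-1\Big]\le\frac{\gamma\exp(4|b|M)}N.$$

*(b) implies (c).* This is immediate.

*(c) implies (a).* Write $\psi=\ell'$, and for $q>0$ define

$$\Phi(v,v';q)=\psi(v)-\psi(v')+\frac{\psi(v')\psi'(v)-\psi(v)\psi'(v')}q.$$

If $\Phi(v,1;\psi'(0))=0$ for all $v$, then $\psi'=\psi'(0)+b\psi$ with $b=(\psi'(1)-\psi'(0))/\psi(1)$. Solving this equation with $\psi(0)=0$ gives (a). So if (a) fails, there are $a_1,a_2$ with $\Phi(a_1,a_2;\psi'(0))\ne0$.

Apply Lemma 8 with $K=2$, these $a_1,a_2$, and $\tau_{12}=\delta$. There are four types $s=(k,h)$, with limiting frequencies $\pi_{(k,1)}=p/2$ and $\pi_{(k,0)}=(1-p)/2$. Given $F$, put $u_{(k,h)}=a_k(h-F_k)$. An observation of type $s$ supplies to a test point of type $t$ the scenario

$$u_s-u_t+\delta C_{st},$$

where $C_{(1,1),(2,1)}=1$, $C_{(2,1),(1,1)}=-1$, and all other entries of $C$ are zero.

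The limiting error $e_t(\delta)$ of the J+-SAA decision at type $t$ is the unique root of

$$\sum_s\pi_s\,\psi\big(u_s-u_t+\delta C_{st}+e_t(\delta)\big)=0.\tag{6}$$

Since $\psi'>0$, this root is continuously differentiable in $\delta$ and continuous in the frequencies. Lemma 2(a), Lemma 8(a), and boundedness give $\mathrm{Cost}-\mathrm{Val}\to\mathbb E\,\Delta_F(\delta)$. Here $F$ has independent Bernoulli$(p)$ entries, and

$$\Delta_F(\delta)=\sum_t\pi_t\,\ell(e_t(\delta))-\sum_{s,t}\pi_s\pi_t\,\ell\big(u_s-u_t+\delta C_{st}+e_t(\delta)\big).$$

At $\delta=0$, we have $e_t=u_t-\mu$, where $\sum_s\pi_s\psi(u_s-\mu)=0$. Thus $\Delta_F(0)=0$. Put $q=\sum_s\pi_s\psi'(e_s(0))$. Differentiating (6) gives

$$e_t'(0)=-\frac1q\sum_s\pi_s\psi'(e_s(0))\,C_{st}.$$

In the derivative of the double sum in $\Delta_F$, the terms involving $e_t'(0)$ vanish by (6). Therefore, with all errors evaluated at $\delta=0$,

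$$\Delta_F'(0)=-\sum_{s,t}\pi_s\pi_tC_{st}\Big(\psi(e_s)+\frac{\psi(e_t)\psi'(e_s)}q\Big)=-\frac{p^2}4\,\Phi\big(e_{(1,1)},e_{(2,1)};q\big).$$

The errors stay in a fixed compact set as $F$ and $p$ vary, so the last factor is uniformly bounded. As $p\to0$, the probability that $F=0$ tends to one. On that event, $\mu\to0$ and $q\to\psi'(0)$. Hence

$$p^{-2}\,\mathbb E\,\Delta_F'(0)\longrightarrow-\tfrac14\,\Phi(a_1,a_2;\psi'(0))\ne0.$$

Fix a sufficiently small $p$, and then a small $\delta$ of the appropriate sign. This gives $\lim_n(\mathrm{Cost}-\mathrm{Val})=\mathbb E\,\Delta_F(\delta)>0$, so (c) fails. ∎
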